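\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\muD}{\mu_{1,\mathcal{D}}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}

\title{The ball maximizes the ratio of the first Maxwell eigenvalue to the first Dirichlet eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, among all open subsets of $\R^3$ with a given first Dirichlet eigenvalue, the ball has the largest first Maxwell eigenvalue, and that no other bounded Lipschitz domain is optimal. In particular, the ball is the perfectly conducting cavity of given inradius with the highest fundamental frequency.
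\end{abstract}

\section{Introduction}

This paper is concerned with the lowest eigenvalue $\lambda_1^\Omega$ of the cavity problem
\begin{equation}\label{pb}
\begin{cases}
\curl\curl u=\lambda u &\text{in }\Omega,\\
\dv u=0 &\text{in }\Omega,\\
u\times\nu=0 &\text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\R^3$ and $\nu$ is the outer unit normal. We compare it with the lowest eigenvalue $\muD^\Omega$ of the Dirichlet Laplacian. For an arbitrary non-empty open set the two numbers are defined by
\begin{equation}\label{rayleigh}
\lambda_1^\Omega=\inf_{\substack{u\in X_N(\dv 0,\Omega)\\ u\ne0}}\frac{\int_\Omega|\curl u|^2dx}{\int_\Omega|u|^2dx},
\qquad
\muD^\Omega=\inf_{\substack{v\in H^1_0(\Omega)\\ v\neq0}}\frac{\int_\Omega|\nabla v|^2dx}{\int_\Omega v^2dx}.
\end{equation}
Here $X_N(\dv0,\Omega)$ consists of the divergence-free elements of $H_0(\curl,\Omega)$, the closure of $C_c^\infty(\Omega)^3$ in the graph norm of $\curl$. On a bounded Lipschitz domain both infima are attained, and $\lambda_1^\Omega>0$ if $\partial\Omega$ is connected. For the unit ball $B$ one has $\muD^B=\pi^2$ and $\lambda_1^B=(a'_{1,1})^2$, see \cite{lamzac}. The number $a'_{1,1}=2.7437\ldots$ is the first positive critical point of $x\mapsto xj_1(x)$, where $j_k$ denotes the spherical Bessel function of order $k$.

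Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} showed that $\lambda_1^\Omega$ can be arbitrarily small and arbitrarily large when the volume or the perimeter is prescribed. This leaves the question whether there is a natural constraint under which the ball is optimal among all cavities. We prove that
\begin{equation}\label{main}
\frac{\lambda_1^\Omega}{\muD^\Omega}\le\frac{\lambda_1^B}{\muD^B}=\Big(\frac{a'_{1,1}}{\pi}\Big)^2=0.7627\ldots
\end{equation}
for every open set $\Omega\subset\R^3$ with $\muD^\Omega>0$. No assumption is made on boundedness, regularity, convexity or topology. As a consequence, if $\rho_\Omega$ denotes the inradius, then
\begin{equation}\label{inradius}
\lambda_1^\Omega\le\Big(\frac{a'_{1,1}}{\rho_\Omega}\Big)^2 .
\end{equation}
Among bounded Lipschitz domains, equality in \eqref{main} or \eqref{inradius} holds only for balls, see Theorems~\ref{thm:main} and~\ref{thm:geo}. Note that \eqref{inradius} cannot be obtained by domain monotonicity, which fails for $\lambda_1^\Omega$, see Remark~\ref{rem:cuboid}.

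The two eigenvalues have been compared before. For convex domains we refer to Guerini and Savo \cite{guesav} and to Pauly \cite{pauly}. Rohleder \cite{roh} proved that on a bounded Lipschitz domain at least three eigenvalues of \eqref{pb} lie strictly below $\muD^\Omega$. Very recently, Ferraresso and Marletta \cite{fermar} obtained $\lambda_1^\Omega<\muD^\Omega$ for all open sets with $\muD^\Omega>0$, and $\lambda_1^\Omega=0$ when $\muD^\Omega=0$. Inequality \eqref{main} is the optimal form of their theorem. As far as we know, the extremality of the ball had not been established even among convex domains. The ball is known to be critical, under volume or perimeter constraint, for the symmetric functions of the eigenvalues \cite{lamzac}. For the minimization of $\lambda_1^\Omega$ among convex domains of given perimeter, see \cite{hmps}.

It is instructive to look at the planar analog of \eqref{main}. On a simply connected Lipschitz domain of $\R^2$ the first Maxwell eigenvalue is the first positive Neumann eigenvalue. For a given area, the disk maximizes the numerator by the Szeg\H{o}--Weinberger inequality \cite{wein} and minimizes the denominator by the Faber--Krahn inequality. In three dimensions this argument breaks down, because by \cite{klz} the numerator is unbounded for a given volume. The ratio has to be treated as a whole, as in the proof of the Payne--P\'olya--Weinberger conjecture by Ashbaugh and Benguria \cite{ashben}.

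Our proof uses no rearrangement. Three trial fields are obtained by transplanting fields from the ball by a map $y:\Omega\to\overline B$, multiplying them by the Dirichlet ground state $v$, and subtracting gradients $\nabla\Phi_1,\nabla\Phi_2,\nabla\Phi_3$ to make them divergence-free. The potentials $\Phi_i$ are not explicit, and this is the main difficulty. We overcome it by letting them define the map: on the ball the position is a function of $\Phi/v$, and we require the same relation to hold on $\Omega$. Such a map exists by Schauder's theorem. After a null Lagrangian is subtracted, the inequality reduces to the positivity of two explicit $3\times3$ matrices depending on one variable. This is checked by a finite computation with Taylor coefficients in Lemma~\ref{lem:pos}.

Some of the ingredients are borrowed. The fields $ve_1,ve_2,ve_3$ and their divergence-free parts underlie the comparison results in \cite{roh,fermar}. Summing over a full set of trial functions taken from the ball, after a translation selected by a fixed point theorem, is the device of \cite{wein,ashben}; here the translation is replaced by the map $y$. Null Lagrangians are a classical tool of the calculus of variations, see e.g., \cite{bco}.

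\section{Transplantation from the ball}

In this section we describe the first eigenfields of the unit ball and prove an inequality for their transplants. For a vector field $F$ we write $(\nabla F)_{ij}=\partial_jF_i$. The operators $\curl$ and $\dv$ act on matrix fields row by row, and $|\cdot|$ is the Euclidean norm of vectors and matrices. We set
\[
K=a'_{1,1},\qquad \Lambda=K^2=7.52792958\ldots,\qquad \kappa=2-\frac4\Lambda ,
\]
so that $j_1(K)=Kj_0(K)$. For $y\in\overline B$ we put $r=|y|$ and $t=1-r^2$. A prime denotes $d/dr$ and a dot denotes $d/dt$, hence $h'=-2r\dot h$. If $h$ vanishes at $t=0$, we write $\hat h=h/t$.

Consider the radial functions
\[
z=2j_0(\pi r),\qquad f=\frac2\Lambda\Big(\frac{j_0(Kr)}{j_0(K)}-1\Big).
\]
They are entire functions of $t$ and solve $\Delta z+\pi^2z=0$ and $\Delta f+\Lambda f+2=0$, where $\Delta h=4r^2\ddot h-6\dot h$. Thus $z=\sum_{k\ge1}z_kt^k$ and $f=\sum_{k\ge1}f_kt^k$, with $z_1=f_1=1$, $z_2=3/4$, $f_2=1/2$ and, for $k\geq 1$,
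\begin{equation}\label{rec}
z_{k+2}=\frac{(k+1)(4k+6)z_{k+1}-\pi^2z_k}{4(k+1)(k+2)},\qquad
f_{k+2}=\frac{(k+1)(4k+6)f_{k+1}-\Lambda f_k}{4(k+1)(k+2)} .
\end{equation}
Recall that $j_0(\beta r)=\sum_{k\ge0}j_k(\beta)(\beta t/2)^k/k!$, and that $0<j_k(\beta)\le\beta^k/(2k+1)!!$ for $k\ge1$ and $0<\beta\le\pi$. Since $\Lambda j_0(K)>1$, it follows that
\begin{equation}\label{major}
0<z_k,\,f_k\le\frac{2\cdot10^k}{(2k+1)!},\qquad k\ge1 .
\end{equation}
In particular $\hat f\ge1$, and $\hat z$ decreases from $2$ to $1$ as $r$ goes from $0$ to $1$.

We now define
\[
a=f+\frac{t^2}{40},\qquad \eta=-\frac{rt}{10},\qquad b=a+r\eta,\qquad
g=\frac2\Lambda(\dot f-1)+\frac{t^2}{40},\qquad\varphi=rg,
\]
and the following matrix field and vector field, both vanishing on $\partial B$:
\[
\sE(y)=aI-\frac t{10}\,y\otimes y,\qquad \sF(y)=g\,y .
\]
The symmetric matrix $\sE-\nabla\sF$ has the eigenvalue $d_r=b-\varphi'$ in the radial direction and the eigenvalue $d=a-g$ in the tangential directions. The definitions and the equation for $f$ give
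\begin{equation}\label{maxball}
a'-\eta=f',\qquad (rd)'=rf'+d_r,\qquad \Lambda rd_r=-2f',\qquad \Lambda rd=-(rf')' .
\end{equation}
These relations say that the rows of $\sE-\nabla\sF$ solve \eqref{pb} in $B$ with $\lambda=\Lambda$.

We shall also need the functions
\[
J=\kappa zz'-2f'd,\qquad
\tau=\frac\kappa2\big(z'^2-zz''\big)+f''d-f'd'+\frac{2f'g}{r},\qquad T=2\tau+r\tau' .
\]
They satisfy
\begin{equation}\label{four}
\begin{aligned}
J'+2J/r&=\kappa(z'^2-\pi^2z^2)+\Lambda(d_r^2+2d^2)-2f'^2,\\
J&=\kappa zz'-\Lambda d_r\varphi-2f'a,\\
J'+2\tau&=2\kappa z'^2-2\Lambda d_r\varphi'-4f'a',\\
T+J/r&=2f'\eta-2\Lambda dg .
\end{aligned}
\end{equation}
The first three identities follow by substituting \eqref{maxball} and the equation for $z$. For the last one, note that $r^2(z'^2-zz'')=4-z^2$, and that by \eqref{maxball}
\[
f''d-f'd'=\tfrac12\Lambda d_r^2-\Lambda d^2-f'^2,\qquad \big(r^2(f''d-f'd')\big)'=2f'd_r .
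\]
Hence $rT=(r^2\tau)'=-\kappa zz'+2f'(d_r+rg')-2\Lambda rdg$, and it remains to use $d_r+rg'=d+r\eta$.

Next we look at the behavior on $\partial B$. In terms of $t$ we have
\begin{equation}\label{tau}
\frac Jr=4\dot fd-2\kappa z\dot z,\qquad
\tau=\frac\kappa2\big(4r^2\dot z^2-4z\dot z+\pi^2z^2\big)+\Big(\frac8\Lambda-4r^2\Big)\dot f^2-\Lambda d^2-4\dot fg .
\end{equation}
Since $d=\kappa t/2+O(t^2)$, we get $J=O(t^2)$ and $\tau=O(t)$. The last identity in \eqref{four} then gives $T=2t/5+O(t^2)$, so that $\tau=-t^2/10+O(t^3)$. Moreover, up to terms of order $t^2$,
\[
\hat z=1+\frac34t,\qquad \hat a=1+\frac{21}{40}t,\qquad \hat g=\frac2\Lambda+\Big(\frac{10-\Lambda}{4\Lambda}+\frac1{40}\Big)t ,
\]
which implies that $\kappa\hat z^2+\Lambda\hat\varphi^2-2\hat a^2=O(t^2)$. Therefore the following are entire functions of $t$:
\begin{equation}\label{basic}
\begin{gathered}
P=\frac{\kappa\hat z^2+\Lambda\hat\varphi^2-2\hat a^2}{t^2},\qquad
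G=\kappa(\hat z')^2+\Lambda(\hat\varphi')^2-2(\hat a')^2,\qquad
H=\Lambda\hat g^2-\frac{r^2}{100},\\
S=\frac\tau{t^2},\qquad U=\frac1t\Big(S+\frac{\hat a}{10}\Big),\qquad \gamma=\frac{\hat a+\hat b}{10}.
\end{gathered}
\end{equation}
Here and below, derivatives are taken after dividing by $t$.

We can now state the main estimate. Its proof relies on Lemma~\ref{lem:pos} below.

\begin{Thm}\label{thm:transplant}
Let $\Omega\subset\R^3$ be open, let $v\in H^1_0(\Omega)\cap C^\infty(\Omega)$ be positive, and let $y:\Omega\to\overline B$ be a Lipschitz map with compact support. Set
\[
w=\frac{v}{\hat z(y)},\qquad E=w\,\hat\sE(y),\qquad F=w\,\hat\sF(y).
\]
Then
\begin{equation}\label{transplant}
\int_\Omega\Big(\kappa\big(|\nabla v|^2-\pi^2v^2\big)+\Lambda|E-\nabla F|^2-|\curl E|^2\Big)dx=\int_\Omega w^2R\,dx
\end{equation}
for a function $R$ such that $R\ge c_0|\nabla y-I|^2$ a.e.\ in $\Omega$, and $R\ge2.7$ a.e.\ in the interior of the set $\{|y|=1\}$. Here $c_0>0$ is an absolute constant.
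\end{Thm}

\begin{proof}
All radial functions are evaluated at $y(x)$. Let $\mathcal L$ be the integrand on the left of \eqref{transplant}, let $N=\nabla y-I$, and set
\[
\mathcal Z=\dv\Big(w^2\frac{J}{rt^2}\,y\Big)+\sum_{j,k,l=1}^3(\partial_l\Theta_{kjl})N_{kj},
\qquad \Theta_{kjl}=w^2S\,(\delta_{kj}y_l-\delta_{kl}y_j).
\]
The expressions being differentiated are Lipschitz with compact support. Since $\Theta_{kjl}$ is antisymmetric in $j,l$ and $N_{kj}=\partial_j(y_k-x_k)$, we have $\int_\Omega\mathcal Z\,dx=0$. Thus \eqref{transplant} holds with $R=(\mathcal L-\mathcal Z)/w^2$. By the chain rule, $R$ is a fixed continuous function of
\[
(y,\nabla w/w,N)\in\overline B\times\R^3\times\R^{3\times3},
\]
and it suffices to compute this function for $0<r<1$.

Put $s=w/t$ and $q=\nabla s/s$, so that $v=sz$, $E=s\sE(y)$ and $F=s\sF(y)$. By rotation invariance we may assume that $y=(0,0,r)$ at the point under consideration. For a radial function $h$ and $l=1,2,3$ we write
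\[
[h]_l=hq_l+h'N_{3l},\qquad \ell_l=2r\tau q_l+TN_{3l}.
\]
Let $\tilde N=(N_{ij})_{i,j\le2}$, let $N_0$ be its trace-free symmetric part, and put $n=(N_{11}+N_{22})/2$ and $\omega=(N_{12}-N_{21})/2$. Then
\[
|\tilde N|^2=2n^2+2\omega^2+|N_0|^2,\qquad 2\det\tilde N=2n^2+2\omega^2-|N_0|^2 .
\]
In the rest of the proof the indices $i,j$ take the values $1,2$. We have
\begin{gather*}
\partial_lE_{ij}=s\,\delta_{ij}(a'\delta_{3l}+[a]_l),\qquad
\partial_lE_{33}=s(b'\delta_{3l}+[b]_l),\\
\partial_lE_{i3}=\partial_lE_{3i}=s\eta(\delta_{il}+N_{il}).
\end{gather*}
Differentiating $v$, $F$ and $\Theta$ in the same way, and using $a'-\eta=f'$, we find
\begin{align*}
s^{-2}|\nabla v|^2&=(z'+[z]_3)^2+\sum_j[z]_j^2,\\
s^{-2}|E-\nabla F|^2&=(d_r-[\varphi]_3)^2+|dI_2-g\tilde N|^2+\sum_j\big([\varphi]_j^2+g^2N_{j3}^2\big),\\
s^{-2}|\curl E|^2&=|(f'+[a]_3)I_2-\eta\tilde N|^2+4\eta^2\omega^2+\sum_j\big([a]_j^2+([b]_j-\eta N_{j3})^2\big),\\
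s^{-2}\mathcal Z&=J'+2J/r+2Jq_3+(J'+2\tau)N_{33}+2(T+J/r)n\\
&\qquad+2\ell_3n-\sum_j\ell_jN_{j3}+2\tau\det\tilde N .
\end{align*}
The four identities \eqref{four} say precisely that in $\mathcal L-\mathcal Z$ the constant term and the terms linear in $q_3$, $N_{33}$ and $n$ cancel. What is left is $t^2R=Q_0+Q_1+Q_2+Q_3$, where
\begin{align*}
Q_0&=(\Lambda g^2-\eta^2+\tau)|N_0|^2+2(\Lambda g^2-3\eta^2-\tau)\omega^2,\\
Q_j&=\kappa[z]_j^2+\Lambda[\varphi]_j^2-[a]_j^2-([b]_j-\eta N_{j3})^2+\Lambda g^2N_{j3}^2+\ell_jN_{j3},\\
Q_3&=\kappa[z]_3^2+\Lambda[\varphi]_3^2-2([a]_3-\eta n)^2+2(\Lambda g^2-\tau)n^2-2\ell_3n .
\end{align*}

In order to divide by $t^2$, we introduce
\[
p_l=q_l-\frac{2r}{t}N_{3l}=\frac{\partial_lw}{w}+\frac{2r}{t}\delta_{3l}.
\]
Then $[h]_l=t(\hat hp_l+\hat h'N_{3l})$, and by \eqref{basic}
\begin{align*}
\kappa[z]_l^2+\Lambda[\varphi]_l^2-2[a]_l^2&=t^2\big(t^2Pp_l^2-2rt(2P+t\dot P)p_lN_{3l}+GN_{3l}^2\big),\\
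[a]_l^2-[b]_l^2&=t^2(r^2p_l+2rN_{3l})(\gamma p_l-2r\dot\gamma N_{3l}),\\
\ell_l&=2t^2\big(rSp_l+(S-r^2\dot S)N_{3l}\big).
\end{align*}
Setting $\zeta_j=(p_j,N_{3j},N_{j3})$ and $\zeta_3=(tp_3-2rN_{33},N_{33},n)$, we arrive at
\begin{equation}\label{R}
R=(H+S)|N_0|^2+2\Big(H-S-\frac{r^2}{50}\Big)\omega^2+C\zeta_1\cdot\zeta_1+C\zeta_2\cdot\zeta_2+A\zeta_3\cdot\zeta_3,
\end{equation}
where $A$ and $C$ are the symmetric matrices with entries
\begin{equation}\label{AC}
\begin{aligned}
A_{11}&=P, & C_{11}&=t^2P+r^2\gamma,\\
A_{22}&=G-4r^2(P+t\dot P), & C_{22}&=G-4r^2\dot\gamma,\\
A_{33}&=2(H-S), & C_{33}&=H,\\
A_{12}&=-rt\dot P, & C_{12}&=-r\dot C_{11},\\
A_{13}&=-2rU, & C_{13}&=r(S-\hat b/10),\\
A_{23}&=-4r^2U-2(S-r^2\dot S)-r\hat a'/5,\qquad & C_{23}&=S-r^2\dot S-r\hat b'/10 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:pos} and the compactness of $[0,1]$, formula \eqref{R} gives $R\ge c_0|N|^2$. This bound extends by continuity to $r=0$ and $r=1$.

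Formula \eqref{R} itself extends to $r=1$, with $tp_3$ replaced by its limit $2$. In the interior of $\{|y|=1\}$ we have $\nabla|y|=0$. Hence $N_{33}=-1$ and $\zeta_3=(4,-1,n)$ there, and the last assertion of Lemma~\ref{lem:pos} gives $R\ge2.7$.
\end{proof}

The following lemma concerns only explicit functions of one variable.

\begin{Lem}\label{lem:pos}
For every $t\in[0,1]$ the matrices $A$ and $C$ in \eqref{AC} are positive definite, and
\[
H\ge0.51,\qquad |S|\le0.11,\qquad \hat\varphi'>0 .
\]
Moreover, at $t=0$ we have $A\zeta\cdot\zeta\ge2.7$ for every $\zeta=(4,-1,n)$ with $n\in\R$.
\end{Lem}

\begin{proof}
Inserting \eqref{rec} into \eqref{tau}, \eqref{basic} and \eqref{AC}, we obtain the following Taylor coefficients at $t=0$, each with an error smaller than $10^{-4}$.
\[
\begin{array}{c|rrrrrrr}
 &1&t&t^2&t^3&t^4&t^5&t^6\\ \hline
A_{11}&0.1985&0.1927&0.0782&0.0185&0.0031&0.0004&0.0000\\
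A_{22}&0.3255&0.4006&0.4704&0.0302&-0.0659&-0.0289&-0.0066\\
A_{33}&1.2427&0.7643&0.0954&-0.0277&-0.0123&-0.0025&-0.0003\\
-A_{12}/r&0.0000&0.1927&0.1565&0.0556&0.0122&0.0019&0.0002\\
-A_{13}/r&0.2174&0.1974&0.0792&0.0190&0.0031&0.0004&0.0000\\
A_{23}&0.0876&0.0412&-0.1317&-0.1245&-0.0481&-0.0111&-0.0018\\ \hline
C_{11}&0.1900&-0.0750&0.1041&0.1744&0.0761&0.0184&0.0030\\
C_{22}&0.6594&1.4431&0.0048&-0.5868&-0.2990&-0.0807&-0.0146\\
C_{33}=H&0.5214&0.4384&0.1361&0.0246&0.0033&0.0003&0.0000\\
-C_{12}/r&-0.0750&0.2082&0.5232&0.3043&0.0919&0.0183&0.0026\\
C_{13}/r&-0.1900&-0.0063&0.0781&0.0373&0.0093&0.0016&0.0002\\
C_{23}&-0.0312&-0.1482&0.1157&0.1098&0.0386&0.0082&0.0012\\ \hline
S&-0.1000&0.0562&0.0884&0.0384&0.0094&0.0016&0.0002\\
\hat\varphi'&0.0515&0.2715&0.0555&0.0073&0.0006&0.0000&0.0000
\end{array}
\]
In each row, the absolute values of the coefficients of $t^7,\dots,t^{12}$ add up to less than $0.0025$. The largest sum is that of $C_{22}$, whose next coefficients are approximately $-0.00195$, $-0.00020$, $-0.00002$.

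To bound the remaining terms we use the submultiplicative norm $\|\sum h_kt^k\|_*=\sum|h_k|10^k$. We have $\|r^2\|_*=11$ and, by \eqref{major},
\[
\|z\|_*,\|f\|_*\le2201,\qquad \|\dot z\|_*,\|\dot f\|_*\le992,\qquad\|\ddot f\|_*\le402 .
\]
If $h$ vanishes at $t=0$, then $\|\hat h\|_*=\|h\|_*/10$ and $\|d\hat h/dt\|_*\le\|\dot h\|_*/10$. It follows from \eqref{tau} and \eqref{basic} that $t^2P$, $G$, $H$, $S$, $\hat a$, $\hat b$ and $\hat\varphi'$ have norm less than $10^7$. By \eqref{AC}, the coefficient of $t^k$ in any row is then at most $(k+1)10^{8-k}$ in absolute value. So the terms with $k\ge13$ contribute less than $0.0002$ on $[0,1]$. Altogether, each function differs from the tabulated polynomial by less than $0.004$ on $[0,1]$. The assertions on $H$, $S$ and $\hat\varphi'$ follow at once.

We also obtain the following lower bounds for the diagonal entries, and upper bounds for the absolute values of the off-diagonal entries.
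\[
\begin{array}{cc|ccc|ccc|c}
M& t&M_{11}&M_{22}&M_{33}&|M_{12}|&|M_{13}|&|M_{23}|&(m_1,m_2,m_3)\\ \hline
A&[0,1/2]&0.19&0.31&1.23&0.11&0.31&0.12&(6,3,2)\\
A&[1/2,1]&0.31&0.54&1.60&0.14&0.27&0.22&(6,3,2)\\
C&[0,1/2]&0.17&0.65&0.51&0.15&0.20&0.11&(6,2,3)\\
C&[1/2,1]&0.20&1.11&0.77&0.34&0.14&0.18&(5,2,2)
\end{array}
\]
Except for $C_{11}$ and $C_{22}$, these bounds are obtained term by term. One uses that $rt^k$ is increasing on $[0,1/2]$ for $k\ge1$, and that on $[0,1]$
\[
rt\le0.385,\qquad rt^2\le0.287,\qquad rt^k\le0.239\quad(k\ge3).
\]
The polynomial for $C_{11}$ is at least $0.19-0.075t+0.1041t^2\ge0.176$, and on $[1/2,1]$ it increases from a value larger than $0.205$. The polynomial for $C_{22}$ becomes concave when its positive quadratic term is dropped, and then its values at $0$, $1/2$ and $1$ exceed $0.659$, $1.28$ and $1.12$, respectively.

In all four cases, the weights in the last column satisfy $M_{kk}m_k>\sum_{l\ne k}|M_{kl}|m_l$ for $k=1,2,3$. By Gershgorin's theorem applied to the matrix $(M_{kl}m_l/m_k)$, all eigenvalues of $M$ are positive.

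Finally, at $t=0$ we have $A_{12}=0$, and the first column of coefficients gives
\[
A\zeta\cdot\zeta=16A_{11}+A_{22}+2(4A_{13}-A_{23})n+A_{33}n^2\ge3.49-1.92|n|+1.24n^2\ge2.7 .\qedhere
\]
\end{proof}

\begin{Rem}
The terms $t^2/40$ in $a$ and $g$ are a choice of gauge. They add $t^2y/40$ to $\sF$ and its gradient to $\sE$, so they leave the eigenfields of the ball unchanged. They do change the transplanted fields. With the simpler choice $\sE=fI$, the matrix corresponding to $A$ has a small negative eigenvalue at $t=0$.
\end{Rem}

\section{General domains}

In this section we prove \eqref{main} and \eqref{inradius}. We write $\|\cdot\|$ for the norm in $L^2(\Omega)$.

By Lemma~\ref{lem:pos} and the monotonicity of $\hat z$, the function $r\mapsto\hat\varphi/\hat z$ has a positive derivative on $[0,1]$. It increases from $0$ to $\xi_0=2/\Lambda$. Hence $y\mapsto\hat\sF(y)/\hat z(y)$ is a diffeomorphism of $\overline B$ onto the closed ball of radius $\xi_0$. We denote its inverse by $Y$, and we extend it to a Lipschitz map $Y:\R^3\to\overline B$ by setting $Y(\xi)=\xi/|\xi|$ for $|\xi|>\xi_0$. Given a positive function $v$ and a vector field $\Phi$ on $\Omega$, we define
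\begin{equation}\label{EPhi}
y_\Phi=Y(\Phi/v),\qquad E_\Phi=\frac{v}{\hat z(y_\Phi)}\,\hat\sE(y_\Phi).
\end{equation}
Note that $|E_\Phi|\le c_1v$ for an absolute constant $c_1$. The proof of the next theorem uses the estimate for $E_\Phi$ given in Lemma~\ref{lem:Phi} below.

\begin{Thm}\label{thm:main}
Let $\Omega\subset\R^3$ be a non-empty open set with $\muD^\Omega>0$. Then
\[
\lambda_1^\Omega\le\Big(\frac{a'_{1,1}}{\pi}\Big)^2\muD^\Omega .
\]
If $\Omega$ is bounded and connected and equality holds, then $\Omega$ is a ball up to a set of zero capacity. For a bounded Lipschitz domain, equality holds if and only if $\Omega$ is a ball.
\end{Thm}

\begin{proof}
By scaling we may assume that $\muD^\Omega=\pi^2$, and we have to prove that $\lambda_1^\Omega\le\Lambda$.

Let $\varepsilon>0$. We first choose a positive function $v\in H_0^1(\Omega)\cap C^\infty(\Omega)$ such that
\begin{equation}\label{v}
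-\Delta v\ge4v,\qquad \|\nabla v\|^2\le(\pi^2+\varepsilon)\|v\|^2 .
\end{equation}
If $\Omega$ is bounded and connected, we take the first Dirichlet eigenfunction, and \eqref{v} holds with $\varepsilon=0$. In general, we take a positive $h\in H_0^1(\Omega)\cap C^\infty(\Omega)$ with Rayleigh quotient less than $\pi^2+\varepsilon$. Such a function is obtained by adding a small, locally finite sum of bump functions to a non-negative almost minimizer in $C_c^\infty(\Omega)$. Let $v\in H_0^1(\Omega)$ solve $-\Delta v-4v=h$. Since $4<\pi^2$, the solution exists, is smooth, and is positive by the maximum principle. By the spectral theorem its Rayleigh quotient does not exceed that of $h$, because $\mu\mapsto(\mu-4)^{-2}$ is decreasing on $[\pi^2,\infty)$.

Next we construct the trial fields. For $E\in L^2(\Omega)^{3\times3}$, let $\Phi(E)\in H_0^1(\Omega)^3$ be the weak solution of $\Delta\Phi=\dv E$. This defines a bounded linear operator, because $\muD^\Omega>0$. The map $E\mapsto E_{\Phi(E)}$ sends the closed, bounded, convex set
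\[
\{E\in L^2(\Omega)^{3\times3}:\ |E|\le c_1v\ \text{a.e.}\}
\]
into itself. This map is continuous and compact. Indeed, a bounded sequence $\Phi_k$ in $H_0^1(\Omega)^3$ has a subsequence converging almost everywhere, and along it $E_{\Phi_k}$ converges in $L^2$ by dominated convergence. By Schauder's theorem there exists $\Phi\in H_0^1(\Omega)^3$ such that
\[
D=E_\Phi-\nabla\Phi
\]
is divergence-free. By Lemma~\ref{lem:Phi} and the inclusion $\nabla H_0^1(\Omega)\subset H_0(\curl,\Omega)$, the three rows of $D$ belong to $X_N(\dv0,\Omega)$. Moreover, $\curl D=\curl E_\Phi$.

We claim that $\|D\|\ge\|v\|/4$. Put $\alpha=v\,\hat a(y_\Phi)/\hat z(y_\Phi)$. Since $\hat a\ge1$ and $\hat z\le2$, we have $\alpha\ge v/2$ and $|E_\Phi-\alpha I|\le\alpha/10$. Using the inequality $\|\dv\Phi\|\le\|\nabla\Phi\|$, valid in $H_0^1(\Omega)^3$, we get
\[
\|\nabla\Phi\|^2=\int_\Omega E_\Phi:\nabla\Phi\,dx\le1.1\,\|\alpha\|\,\|\nabla\Phi\| .
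\]
Hence $\|D\|\ge\|E_\Phi\|-\|\nabla\Phi\|\ge(\sqrt3-1.2)\|\alpha\|$, and the claim follows.

We now apply \eqref{rayleigh} to the rows of $D$ and sum. By Lemma~\ref{lem:Phi} and \eqref{v},
\begin{equation}\label{final}
\lambda_1^\Omega\|D\|^2+\frac{c_0}{12}\int_\Omega v^2|\nabla y_\Phi-I|^2dx\le\Lambda\|D\|^2+\kappa\varepsilon\|v\|^2 .
\end{equation}
Thus $\lambda_1^\Omega\le\Lambda+16\kappa\varepsilon$, and the inequality follows by letting $\varepsilon\to0$.

Assume finally that $\Omega$ is bounded and connected and that $\lambda_1^\Omega=\Lambda$. Then \eqref{final} holds with $\varepsilon=0$, so $\nabla y_\Phi=I$ and $y_\Phi(x)=x-x_0$ for some $x_0\in\R^3$. As $|y_\Phi|\le1$, the set $\Omega$ is contained in $x_0+B$. The extension of $v$ by zero belongs to $H_0^1(x_0+B)$ and has Rayleigh quotient $\pi^2$. It is therefore a first eigenfunction of that ball, which is positive, and so $(x_0+B)\setminus\Omega$ has zero capacity. A Lipschitz domain is the interior of its closure, hence in that case $\Omega=x_0+B$. Conversely, equality holds for balls by the values recalled in the introduction.
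\end{proof}

It remains to prove the lemma. It extends Theorem~\ref{thm:transplant} to potentials for which $|\Phi|/v$ exceeds the value $\xi_0$ reached on the boundary of the ball.

\begin{Lem}\label{lem:Phi}
Let $\Omega\subset\R^3$ be open, and let $v\in H_0^1(\Omega)\cap C^\infty(\Omega)$ be positive with $-\Delta v\ge4v$. Then, for every $\Phi\in H_0^1(\Omega)^3$, the rows of $E_\Phi$ belong to $H_0(\curl,\Omega)$, the map $y_\Phi$ belongs to $H^1_{\rm loc}(\Omega)^3$, and
\begin{equation}\label{PhiIneq}
\|\curl E_\Phi\|^2+\frac{c_0}{12}\int_\Omega v^2|\nabla y_\Phi-I|^2dx\le\Lambda\|E_\Phi-\nabla\Phi\|^2+\kappa\big(\|\nabla v\|^2-\pi^2\|v\|^2\big).
\end{equation}
\end{Lem}

\begin{proof}
Assume first that $\Phi\in C_c^\infty(\Omega)^3$. Then $y=y_\Phi$ is Lipschitz with compact support. Let $w$, $E$, $F$ and $R$ be as in Theorem~\ref{thm:transplant}, so that $E=E_\Phi$. Outside a compact set $E$ is a constant multiple of $vI$, hence its entries belong to $H_0^1(\Omega)$. By the definition of $Y$,
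\[
\Phi=F+\chi y,\qquad\text{where}\quad \chi=v\sigma,\quad \sigma=\big(|\Phi|/v-\xi_0\big)_+ .
\]
The functions $\sigma$ and $\chi$ are Lipschitz with compact support. Outside the open set $O=\{\sigma>0\}$ we have $\nabla\Phi=\nabla F$ almost everywhere. In $O$ we have
\[
|y|=1,\qquad w=v,\qquad F=\xi_0vy,\qquad E=v\big(I-\tfrac1{10}\,y\otimes y\big).
\]
Since $y\cdot\partial_ly=0$ in $O$, we find there
\begin{align*}
|E-\nabla\Phi|^2-|E-\nabla F|^2={}&|\nabla\chi|^2+\chi^2|\nabla y|^2+2\xi_0\big(\nabla v\cdot\nabla\chi+v\chi|\nabla y|^2\big)\\
&-2v\big(\tfrac9{10}\,y\cdot\nabla\chi+\chi\dv y\big).
\end{align*}
Integrating by parts and using $-\Delta v\ge4v$, we get
\begin{gather*}
\int_\Omega|\nabla\chi|^2dx=\int_\Omega\big(v^2|\nabla\sigma|^2-\sigma^2v\Delta v\big)dx\ge\int_\Omega v^2|\nabla\sigma|^2dx,\\
\int_\Omega\nabla v\cdot\nabla\chi\,dx\ge4\int_\Omega v^2\sigma\,dx,\qquad
\int_\Omega2v\,y\cdot\nabla\chi\,dx=\int_\Omega v^2\big(y\cdot\nabla\sigma-\sigma\dv y\big)dx .
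\end{gather*}
Therefore $\|E-\nabla\Phi\|^2-\|E-\nabla F\|^2$ is bounded from below by
\[
\int_Ov^2\Big(|\nabla\sigma|^2-\tfrac9{10}\,y\cdot\nabla\sigma\Big)dx
+\int_Ov^2\sigma\Big(2\xi_0\big(4+|\nabla y|^2\big)-\tfrac{11}{10}\dv y\Big)dx .
\]
The second integrand is non-negative, because $4+|\nabla y|^2\ge4|\nabla y|$, $|\dv y|\le\sqrt3\,|\nabla y|$ and $8\xi_0>2>\frac{11}{10}\sqrt3$. The first integrand is at least $-\frac{81}{400}v^2$. Since $\frac{81}{400}\Lambda<1.8$, while $R\ge2.7$ and $w=v$ in $O$, we conclude that
\[
\Lambda\|E-\nabla\Phi\|^2\ge\Lambda\|E-\nabla F\|^2-\frac23\int_\Omega w^2R\,dx .
\]
Together with \eqref{transplant} and the bounds $R\ge c_0|\nabla y-I|^2$ and $w\ge v/2$, this gives \eqref{PhiIneq}.

For a general $\Phi$, take $\Phi_k\in C_c^\infty(\Omega)^3$ converging to $\Phi$ in $H_0^1(\Omega)^3$ and almost everywhere. By dominated convergence, $E_{\Phi_k}\to E_\Phi$ in $L^2$ and $y_{\Phi_k}\to y_\Phi$ in $L^2_{\rm loc}$. In particular the right-hand side of \eqref{PhiIneq} converges. Hence the rows of $E_{\Phi_k}$ are bounded in $H_0(\curl,\Omega)$, and $v\nabla y_{\Phi_k}$ is bounded in $L^2$. All the assertions follow by weak compactness and weak lower semicontinuity.
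\end{proof}

By Theorem~\ref{thm:main}, every upper bound for $\muD^\Omega$ that is attained by balls yields one for $\lambda_1^\Omega$. We record two of them.

\begin{Thm}\label{thm:geo}
Let $\Omega\subset\R^3$ be a non-empty open set with $\muD^\Omega>0$. Then \eqref{inradius} holds. If $\Omega$ is bounded and convex, then also
\[
\lambda_1^\Omega\le(a'_{1,1})^2\,\frac{|\partial\Omega|}{3\rho_\Omega|\Omega|},
\]
where $|\Omega|$ is the volume and $|\partial\Omega|$ the surface area. Among bounded Lipschitz domains, equality holds in either inequality if and only if $\Omega$ is a ball.
\end{Thm}

\begin{proof}
The Dirichlet eigenvalue is monotone under inclusion, hence $\muD^\Omega\le\pi^2/\rho_\Omega^2$. For bounded convex domains, Freitas and Krej\v{c}i\v{r}\'{\i}k \cite{frekre} proved that $\muD^\Omega\le\pi^2|\partial\Omega|/(3\rho_\Omega|\Omega|)$. Both bounds are equalities for balls, and the statement follows from Theorem~\ref{thm:main}.
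\end{proof}

\begin{Rem}\label{rem:cuboid}
For a cuboid with sides $\ell_1\ge\ell_2\ge\ell_3$ one has $\lambda_1^\Omega=\pi^2(\ell_1^{-2}+\ell_2^{-2})$, see \cite{klz}. The ratio in \eqref{main} is then at most $2/3$, and it tends to zero for flat cuboids. Thus \eqref{main} has no counterpart from below.

The dumbbell domains of \cite[\S3]{klz} satisfy $\lambda_1^\Omega\to0$, but they are contained in cuboids with $\ell_2\to0$, whose first eigenvalue tends to infinity. Thus enlarging a cavity can increase $\lambda_1^\Omega$ by an arbitrarily large factor. By \eqref{inradius}, enlarging a ball never increases it.
\end{Rem}

\begin{Rem}
Let $\mu_1^{[p]}$ be the first eigenvalue of the Hodge Laplacian on $p$-forms with absolute boundary conditions, on a smooth bounded convex domain of $\R^3$. Then $\mu_1^{[2]}=\lambda_1^\Omega$ and $\mu_1^{[3]}=\muD^\Omega$, see \cite{klz}. Theorem~\ref{thm:main} therefore improves the inequality $\mu_1^{[2]}\le\mu_1^{[3]}$ of \cite{guesav} to $\mu_1^{[2]}\le(a'_{1,1}/\pi)^2\mu_1^{[3]}$, with equality only for balls.
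\end{Rem}

\begin{thebibliography}{99}

\bibitem{ashben} M.S. Ashbaugh and R.D. Benguria, \emph{A sharp bound for the ratio of the first two eigenvalues of Dirichlet Laplacians and extensions}, Ann. of Math. 135 (1992), 601--628.

\bibitem{bco} J.M. Ball, J.C. Currie and P.J. Olver, \emph{Null Lagrangians, weak continuity, and variational problems of arbitrary order}, J. Funct. Anal. 41 (1981), 135--174.

\bibitem{fermar} F. Ferraresso and M. Marletta, \emph{Comparing Maxwell and Laplacian least spectral points}, arXiv:2612.01234.

\bibitem{frekre} P. Freitas and D. Krej\v{c}i\v{r}\'{\i}k, \emph{A sharp upper bound for the first Dirichlet eigenvalue and the growth of the isoperimetric constant of convex domains}, Proc. Amer. Math. Soc. 136 (2008), 2997--3006.

\bibitem{guesav} P. Guerini and A. Savo, \emph{Eigenvalue and gap estimates for the Laplacian acting on $p$-forms}, Trans. Amer. Math. Soc. 356 (2004), 319--344.

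\bibitem{hmps} A. Henrot, I. Mazari-Fouquer, Y. Privat and D. Stantejsky, \emph{Shape optimisation of the first solenoidal Maxwell eigenvalue}, arXiv:2609.21794.

\bibitem{klz} D. Krej\v{c}i\v{r}\'{\i}k, P.D. Lamberti and M. Zaccaron, \emph{A note on the failure of the Faber-Krahn inequality for the vector Laplacian}, arXiv:2409.07206.

\bibitem{lamzac} P.D. Lamberti and M. Zaccaron, \emph{Shape sensitivity analysis for electromagnetic cavities}, Math. Methods Appl. Sci. 44 (2021), 10477--10500.

\bibitem{pauly} D. Pauly, \emph{On Maxwell's and Poincar\'e's constants}, Discrete Contin. Dyn. Syst. Ser. S 8 (2015), 607--618.

\bibitem{roh} J. Rohleder, \emph{Curl curl versus Dirichlet Laplacian eigenvalues}, Bull. Lond. Math. Soc. 57 (2025), 2738--2747.

\bibitem{wein} H.F. Weinberger, \emph{An isoperimetric inequality for the $N$-dimensional free membrane problem}, J. Rational Mech. Anal. 5 (1956), 633--636.

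\end{thebibliography}

\end{document}
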